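\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rq}{\mathcal{R}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\optaug}{\mathsf{OptAug}}
\newcommand{\mm}{\mathsf{MaxMin}(\Pi)}
\newcommand{\rob}{\mathsf{Robust}(\Pi)}
\newcommand{\aon}{\alpha_{\mathsf{on}}}
\newcommand{\aoff}{\alpha_{\mathsf{off}}}
\newcommand{\amm}{\alpha_{\mathsf{mm}}}
\newcommand{\sse}{\subseteq}

\title{A Short Proof for Robust and MaxMin Covering under\\
$p$-System and Knapsack Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

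\begin{document}
\maketitle

\begin{abstract}
Suppose an adversary picks the demands of a covering problem, subject to a $p$-system and $q$ knapsack
constraints. Which demands are the costliest to cover, and what should we buy before seeing them? Gupta,
Nagarajan and Ravi gave $O((p+1)(q+1)\,\aoff\,\aon)$-approximations for these max-min and robust problems, from an
$\aoff$-approximate offline algorithm and an $\aon$-competitive deterministic online algorithm.

We give a short, self-contained proof of their theorems, based on one lemma about a greedy algorithm and one
averaging step. The proof also gives the better ratios $(p+4q+1)\,\aon$ and $(p+4q+2)\,\aon$, and it needs no
offline algorithm.
\end{abstract}

\section{Introduction}

Let $f(X)$ be the least cost of covering a set $X$ of demands, say in an instance of set cover or Steiner tree.
The \emph{max-min} problem is to maximize $f$ over a given family $\Omega$ of scenarios. The function $f$ can be
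hard to evaluate and far from submodular. Gupta, Nagarajan and Ravi~\cite{GNR} showed that it can nevertheless be
approximately maximized if the covering problem has good offline and deterministic online algorithms. When
$\Omega$ is the intersection of a $p$-system and $q$ knapsacks, their ratio is $O((p+1)(q+1)\,\aoff\,\aon)$
\cite[Theorem~3.6]{GNR}.

\paragraph{Robust Optimization.}
In the two-stage \emph{robust} problem we may buy part of a solution in advance. The adversary then reveals a
scenario from $\Omega$, and we complete the solution at $\lambda$ times the original prices. The main theorem
of~\cite{GNR}, Theorem~5.1 there, achieves the same ratio for this problem.

Its proof has several layers. The knapsacks are merged into one, which is approximated by an enumerated collection
of partition matroids. A greedy algorithm for $p$-systems, analyzed through a partition claim from~\cite{CCPV}, is
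extended to unions of $p$-systems. A packing argument splits the resulting oversized scenarios into feasible ones.
Finally, the algorithm is shown to be ``discriminating'', and a lemma from~\cite{GNRk} converts this into an
approximation ratio. We show that one can work with $\Omega$ directly and omit these reductions.

\paragraph{Our Results and Techniques.}
We obtain deterministic polynomial-time algorithms with ratio $(p+4q+1)\,\aon$ for the max-min problem
(Theorem~\ref{thm:mm}) and $(p+4q+2)\,\aon$ for the robust problem (Theorem~\ref{thm:main}). Since $\aoff\ge1$,
these imply both theorems above, for all $p$ and $q$. There are two steps.

In Section~\ref{sec:mm} we build a scenario greedily, always adding the demand on which the online algorithm would
spend the most. We skip demands whose cost is small relative to their knapsack weight. For the right meaning of
``small'', the knapsacks never block an expensive demand, so only the $p$-system has to be analyzed. For each
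demand we also remember the cheapest way in which the online algorithm ever offered to serve it. These remembered
offers take the place of both submodularity and the offline algorithm.

In Section~\ref{sec:gen} we feed $\lceil\lambda\rceil$ such scenarios to the online algorithm, one after another.
It spends at most $2\aon$ times the robust optimum in total, so in some round it spends at most a $1/\lambda$
fraction of that. We output the solution from this round. Section~\ref{sec:combine} puts the two steps together.

\subsection{Related Work}

The closest work is~\cite{GNR}, which builds on the treatment of robust set cover by Feige et al.~\cite{FJMM}. From
these papers we take the idea of running greedy on the marginal costs of an online algorithm. From~\cite{GNR} we
also take the idea of feeding it successive bad scenarios, and the upper bound on the cost of their union. We know
of no other proof of the theorems of~\cite{GNR}, and later work~\cite{EG,EFG} still quotes the product bound. It is
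noted in~\cite{GNR} that the loss of a factor $q$ in their reduction can be traded for running time exponential
in~$q$.

Our other tools also have precedents. Filtering a greedy algorithm by density is the method of Badanidiyuru and
Vondr\'ak~\cite{BV} for submodular maximization under a $p$-system and knapsacks; see also~\cite{MBK}. The counting
in Claim~\ref{cl:count} is the classical analysis of greedy on independence systems~\cite{Jenkyns,KH}. Using about
$\lambda$ scenarios in the first stage follows the boosted sampling of Gupta, P\'al, Ravi and Sinha~\cite{GPRS} for
stochastic problems. Serving cheap demands one at a time in the second stage appears in~\cite{GNRk}, and El Housni
and Goyal~\cite{EG} use cost-to-weight thresholds and online covering for fractional robust problems. Our
contribution is to combine these ideas into a direct proof for an arbitrary deterministic online algorithm. No
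result from these papers is used in the proof.

\section{Preliminaries}

\subsection{Covering, max-min and robust problems}

A covering problem $\Pi$ consists of a finite set $E$ with costs $c:E\to\mathbb{R}_{\ge0}$, and requirements
$[n]$. Each requirement $e$ has a nonempty upward-closed family $\Rq_e\sse2^E$, and $F\sse E$ \emph{covers} $e$ if
$F\in\Rq_e$. Let $\opt(X)$ be the least cost of a set covering all of $X\sse[n]$. Upward closure means that a union
of solutions covers everything that any one of them covers, so subadditivity is automatic.

Let $\Omega\sse2^{[n]}$ be a family of \emph{scenarios}. The problem $\mm$ asks for $B\in\Omega$ maximizing
$\opt(B)$. In $\rob$ we are also given $\lambda\ge1$. We must output a first stage $H\sse E$ and an
\emph{augmentation algorithm}, which maps each $B\in\Omega$ to a set $E_B$ such that $H\cup E_B$ covers $B$. The
goal is to minimize $c(H)+\lambda\max_{B\in\Omega}c(E_B)$.

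\subsection{The online algorithm}

We write $\circ$ for concatenation, and identify a sequence with its set of entries where convenient. Our only
assumption on $\Pi$ is the following.

\begin{property}[Online Algorithm]\label{prop:online}
A deterministic polynomial-time algorithm maps each sequence $\sigma$ of requirements to a set $\A(\sigma)\sse E$
covering $\sigma$, with $\A(\sigma)\sse\A(\sigma\circ e)$ for all $e$, and $c(\A(\sigma))\le\aon\cdot\opt(\sigma)$.
\end{property}

By discarding repeated requests before they reach $\A$, we may assume that $\A(\sigma\circ e)=\A(\sigma)$ for
$e\in\sigma$. The \emph{gain} of a sequence $S$ after the history $\sigma$ is
\[ g_\sigma(S):=c(\A(\sigma\circ S))-c(\A(\sigma))=c\big(\A(\sigma\circ S)\setminus\A(\sigma)\big). \]
Note that $c(\A(\langle\rangle))=0$, by competitiveness.

\subsection{Uncertainty sets}

\begin{definition}[$p$-system]
A nonempty downward-closed family $\M\sse2^{[n]}$ of \emph{independent} sets is a $p$-system if, for every
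$Y\sse[n]$, every independent $I\sse Y$ and every maximal independent subset $J$ of $Y$, we have $|I|\le p\,|J|$.
It is given by a membership oracle.
\end{definition}

In Sections~\ref{sec:mm} and~\ref{sec:combine}, $\Omega$ consists of the sets of a $p$-system $\M$ that satisfy
$q\ge0$ knapsack constraints with non-negative weights $w^1,\dots,w^q$. We delete all requirements that lie in no
scenario, so every singleton is in $\Omega$ (if none remains, both problems are trivial). We then scale all
capacities to $1$ and set $w:=\sum_jw^j$. Thus
\begin{equation}\label{eq:sandwich}
\{X\in\M: w(X)\le1\}\ \sse\ \Omega\ \sse\ \{X\in\M: w(X)\le q\}.
\end{equation}

\section{A Greedy Algorithm for Max-Min Optimization}\label{sec:mm}

Fix a history $\sigma$. Write $g=g_\sigma$ and $g(e\mid S):=g(S\circ e)-g(S)$. Algorithm~\ref{alg:greedy} tries all
density thresholds in
\[ \Theta:=\{0\}\cup\{2^i c_y : y\in E,\ 1\le i\le 1+\lceil\log_2|E|\rceil\}. \]
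If $V$ is the cost of any subset of $E$, then some $\theta\in\Theta$ lies in $[2V,4V]$. This is clear for $V=0$.
Otherwise the costliest element $y$ of the subset has $c_y\le V\le|E|\,c_y$, and the least $i\ge1$ with
$2^ic_y\ge2V$ will do.

\begin{algorithm}[ht]
\caption{Greedy after history $\sigma$}\label{alg:greedy}
\begin{algorithmic}[1]
\FOR{each $\theta\in\Theta$}
\STATE \textbf{let} $S^\theta\gets\langle\rangle$.
\STATE Call $e$ \emph{eligible} if $S^\theta\cup\{e\}\in\Omega$ and $g(e\mid S^\theta)>\theta\,w(e)$. While an
eligible $e$ exists, append to $S^\theta$ one with the largest $g(e\mid S^\theta)$.
\ENDFOR
\STATE \textbf{let} $D$ maximize $g$ among all the sequences $S^\theta$ and all singletons, and $V\gets g(D)$.
\STATE \label{line:theta}\textbf{pick} $\theta\in\Theta\cap[2V,4V]$. Write $S^\theta=\langle a_1,\dots,a_r\rangle$
and $S_i=\langle a_1,\dots,a_i\rangle$ for $0\le i\le r$.
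\STATE For each $e\in[n]$, \textbf{let} $P_e$ be the cheapest of the sets
$\A(\sigma\circ S_i\circ e)\setminus\A(\sigma\circ S_i)$, $0\le i\le r$.
\STATE \textbf{output} the scenario $D$, the set $H:=\A(\sigma\circ S_r)$, and the \emph{patches} $P_e$.
\end{algorithmic}
\end{algorithm}

A requirement already in $S^\theta$ has marginal gain zero and is not eligible. So each greedy run has at most $n$
steps, and the algorithm takes polynomial time.

\begin{lemma}[Patching Lemma]\label{lem:patch}
The output of Algorithm~\ref{alg:greedy} satisfies:
\begin{enumerate}
\item[(a)] $D\in\Omega$ and $c(H)\le c(\A(\sigma\circ D))$;
\item[(b)] $H\cup P_e$ covers $e$, for every $e\in[n]$;
\item[(c)] $\sum_{e\in B}c(P_e)\le(p+4q)\cdot g_\sigma(D)$, for every $B\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
All candidates for $D$ lie in $\Omega$, and $g(S_r)\le g(D)$; this gives (a). For (b), observe that $H\cup P_e$
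contains $\A(\sigma\circ S_i\circ e)$ for some $i$.

For (c), let $\theta$ be the threshold from line~\ref{line:theta}, and let $\delta_j:=g(a_j\mid S_{j-1})$. Then
$\sum_j\delta_j=g(S_r)\le V$. By the choice of the patches,
\begin{equation}\label{eq:patch}
c(P_e)\le g(e\mid S_i)\qquad\text{for all } e\in[n] \text{ and } 0\le i\le r.
\end{equation}
Call $e$ \emph{expensive} if $c(P_e)>\theta\,w(e)$. We first show that only $\M$ can block such a requirement.

\begin{claim}\label{cl:elig}
If $e$ is expensive and $S_i\cup\{e\}\in\M$, then $e$ is eligible after $i$ steps.
\end{claim}
\noindent
Indeed, each $a_j$ was eligible when chosen, so $\theta\,w(S_i)\le\delta_1+\dots+\delta_i\le V$. By
\eqref{eq:patch} for the empty prefix, $\theta\,w(e)<c(P_e)\le g(\langle e\rangle)\le V$. Adding these gives
$\theta\,w(S_i\cup\{e\})<2V\le\theta$. Hence $w(S_i\cup\{e\})<1$, and $S_i\cup\{e\}\in\Omega$ by
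\eqref{eq:sandwich}. Also $g(e\mid S_i)>\theta\,w(e)$ by~\eqref{eq:patch}, which proves the claim.

\medskip
Now fix $B\in\Omega$. For $x\ge0$, let $B_x$ be the set of expensive $e\in B$ with $c(P_e)>x$.

\begin{claim}\label{cl:count}
$|B_x|\le p\cdot|\{j:\delta_j>x\}|$.
\end{claim}
\noindent
To see this, let $i\in\{0,\dots,r\}$ be largest such that $\delta_1,\dots,\delta_i$ all exceed $x$. Suppose that
$S_i\cup\{e\}\in\M$ for some $e\in B_x$. Then $e$ is eligible after $i$ steps by Claim~\ref{cl:elig}, and
$g(e\mid S_i)>x$ by~\eqref{eq:patch}. So greedy takes another step, with $\delta_{i+1}>x$, contradicting the choice
of $i$. Therefore $S_i$ is a maximal independent subset of $S_i\cup B_x$. As $B_x\sse B$ is independent, we get
$|B_x|\le p\,i$, which proves the claim.

\medskip
The patches of the expensive members of $B$ thus have total cost
\[ \int_0^\infty|B_x|\,dx\ \le\ p\int_0^\infty|\{j:\delta_j>x\}|\,dx\ =\ p\sum_j\delta_j\ \le\ pV. \]
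The patches of the other members cost at most $\theta\,w(B)\le4qV$ in total. This proves (c).
\end{proof}

\begin{theorem}\label{thm:mm}
Under Property~\ref{prop:online}, $\mm$ has a deterministic $(p+4q+1)\,\aon$-approximation algorithm when $\Omega$
is the intersection of a $p$-system and $q$ knapsacks.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:greedy} with $\sigma=\langle\rangle$ and return $D$. For any $B\in\Omega$,
Lemma~\ref{lem:patch} gives
\[ \opt(B)\le c(H)+\sum_{e\in B}c(P_e)\le(p+4q+1)\cdot c(\A(D))\le(p+4q+1)\,\aon\cdot\opt(D).\qedhere \]
\end{proof}

\section{Robust Covering by Averaging}\label{sec:gen}

In this section $\Omega$ is arbitrary. We need only the following consequence of Lemma~\ref{lem:patch}.

\begin{property}[$\rho$-Round]\label{prop:round}
Given a history $\sigma$, we can find in polynomial time an ordered scenario $D\in\Omega$, a set $H\sse E$ with
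$c(H)\le c(\A(\sigma\circ D))$, and a polynomial-time augmentation algorithm for $H$ that spends at most
$\rho\cdot g_\sigma(D)$ on every $B\in\Omega$.
\end{property}

\begin{algorithm}[ht]
\caption{Robust covering from the cheapest round}\label{alg:robust}
\begin{algorithmic}[1]
\STATE \textbf{let} $\sigma\gets\langle\rangle$ and $k\gets\min\{\lceil\lambda\rceil,\,n+1\}$.
\FOR{$t=1,\dots,k$}
\STATE Apply Property~\ref{prop:round} to $\sigma$, obtaining $D_t$ and $H_t$.
\STATE \textbf{let} $V_t\gets g_\sigma(D_t)$, and then $\sigma\gets\sigma\circ D_t$.
\ENDFOR
\STATE \textbf{output} $H_t$ and its augmentation algorithm, for a round $t$ with the smallest $V_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gen}
Under Properties~\ref{prop:online} and~\ref{prop:round}, Algorithm~\ref{alg:robust} is a
$(\rho+2)\,\aon$-approximation for $\rob$.
\end{theorem}

\begin{proof}
Let an optimal solution have first-stage cost $\Phi^*$ and worst augmentation cost $T^*$, so that its value is
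$Z^*=\Phi^*+\lambda T^*$. Let $C:=\sum_tV_t$ be the final cost of the online algorithm. The optimal first stage,
together with its augmentations for $D_1,\dots,D_k$, covers everything fed to $\A$. Hence
\[ C\ \le\ \aon\,(\Phi^*+kT^*)\ \le\ \aon\,\frac{\lceil\lambda\rceil}{\lambda}\,Z^*. \]
The chosen round $t$ has $V_t\le C/\lceil\lambda\rceil$. If $k=\lceil\lambda\rceil$, this follows by averaging. If
$k=n+1$, some round brings no new requirement, and so $V_t=0$. Since the online solution only grows, we also have
$c(H_t)\le C$. The value of our solution is therefore at most
\[ C+\lambda\rho\,\frac{C}{\lceil\lambda\rceil}\ \le\ \Big(\frac{\lceil\lambda\rceil}{\lambda}+\rho\Big)\aon\,Z^*
\ \le\ (\rho+2)\,\aon\,Z^*.\qedhere \]
\end{proof}

\paragraph{General uncertainty sets.}
This also reproves the reduction from robust to max-min optimization in~\cite[Theorem~4.2]{GNR}. Let
$\optaug(B\mid H)$ be the least cost of extending $H$ to cover $B$. That theorem assumes, for every $H$, an
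$\aoff$-approximation for this extension problem and an $\amm$-approximation for
$\max_{B\in\Omega}\optaug(B\mid H)$. Take $H=\A(\sigma)$, let $D$ be the scenario returned by the latter algorithm,
and augment using the former. Every $B\in\Omega$ has
$\optaug(B\mid H)\le\amm\,\optaug(D\mid H)\le\amm\,g_\sigma(D)$. So Property~\ref{prop:round} holds with
$\rho=\aoff\amm$, and the ratio is $(\aoff\amm+2)\,\aon$.

\paragraph{Listed scenarios.}
If $\Omega$ is given as a list, fix an order on each scenario. Take $H=\A(\sigma)$, let $D$ maximize $g_\sigma$
over the list, and serve $B$ by buying $\A(\sigma\circ B)\setminus H$. Then $\rho=1$, and the ratio is $3\aon$.

\section{Robust Covering under a $p$-System and $q$ Knapsacks}\label{sec:combine}

\begin{theorem}\label{thm:main}
Under Property~\ref{prop:online}, $\rob$ has a deterministic $(p+4q+2)\,\aon$-approximation algorithm when $\Omega$
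is the intersection of a $p$-system and $q$ knapsacks.
\end{theorem}

\begin{proof}
Use Algorithm~\ref{alg:greedy} in each round, and serve a scenario $B$ by buying $\bigcup_{e\in B}P_e$. By
Lemma~\ref{lem:patch}, Property~\ref{prop:round} holds with $\rho=p+4q$. Now apply Theorem~\ref{thm:gen}.
\end{proof}

\noindent\textbf{Remark:} The patches are fixed together with the first stage. Each requirement that appears buys
its own patch, whatever the rest of the scenario is. Thus the guarantee also holds when the scenario is revealed
one requirement at a time.

\paragraph{Consequences for specific problems.}
The table compares Theorem~\ref{thm:main} with the bounds in~\cite[Section~5]{GNR}, using the online algorithms and
the size parameters $m,n$ listed there. Constant factors are omitted, and $p,q\ge1$.

\begin{center}\small
\begin{tabular}{|l|c|c|}\hline
\textbf{Robust problem} & \textbf{Ratio in \cite{GNR}} & \textbf{Theorem~\ref{thm:main}}\\ \hline\hline
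Set cover & $pq\,\log^2m\,\log n$ & $(p+q)\log m\,\log n$\\ \hline
Steiner tree and forest & $pq\,\log n$ & $(p+q)\log n$\\ \hline
Minimum cut & $pq\,\log^3n\,\log\log n$ & $(p+q)\log^3n\,\log\log n$\\ \hline
Multicut & $pq\,\log^4n\,\log\log n$ & $(p+q)\log^3n\,\log\log n$\\ \hline
\end{tabular}
\end{center}

\end{document}
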